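# Choosing the Hierarchy in Divide-and-Conquer Fusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Divide-and-Conquer Fusion samples from a product of sub-posteriors by merging them along a tree, or *hierarchy*. The data are usually split at random and the tree is fixed in advance. We ask what this costs, and how well the best hierarchy can do. We consider $m$ factors with $s\ge2$ bounded log-derivatives in dimension $d$, and measure performance by the least $V$ such that $N$ particles give mean squared error at most $V/N$. If the posterior has two modes about which the observations disagree, a random split gives $V=\exp\{\Theta(\sqrt m)\}$, even with the best time horizons, meshes and preconditioners. If there are finitely many non-degenerate modes, a hierarchy built by discrepancy minimisation gives $V=O(C)$ for $C$ sub-posteriors, whatever the value of $m$. With no assumption on the modes there is a sharp threshold: a hierarchy with $V$ polynomial in $m$ always exists if and only if $d\le 2s$. Above the threshold, the best hierarchy has $V=\exp\{\Theta(m^{1/2-s/d})\}$ in the worst case. We also determine how much tempering removes each exponential cost.

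## 1 Introduction

Consider a density on $\mathbb R^d$ of the form
$$f(x)\propto\exp\Big\{\sum_{i=1}^m\ell_i(x)\Big\}\propto f_1(x)\cdots f_C(x).\tag{1}$$
Each *factor* $\ell_i$ is typically the log-likelihood of one observation plus a share of the log-prior. The factors are divided into $C$ shards, each shard defines a *sub-posterior*, and the task is to turn samples from the sub-posteriors into samples from $f$. The case $C=m$ describes sub-posteriors which are given and cannot be regrouped.

Averaging methods such as Consensus Monte Carlo [21] are designed for nearly Gaussian sub-posteriors. The *Fusion* methods of Dai et al. [5, 6] need no such assumption. Chan et al. [4] added preconditioning and embedded Fusion in divide-and-conquer sequential Monte Carlo (SMC) [13]. Their algorithm, *D&C-Fusion*, merges the sub-posteriors along a tree. They study a balanced tree and a progressive tree, split their data at random, and propose a tree of tempered sub-posteriors for problems with conflict.

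Every hierarchy targets the same $f$, so it is natural to ask which one should be used. Existing theory takes the decomposition as given. Kuntz et al. [12] prove limit theorems and identify optimal intermediate targets on a fixed tree, but in Fusion the intermediate targets must be partial products of (1). Pagani et al. [18] bound the error caused by discretising the Fusion weights. Carlotti et al. [2] quantify the effect of poor overlap on a regression-based method, and suggest redesigning the components when overlap is poor. De Souza et al. [7] address modes missed by the sub-posterior samplers, whereas our samplers will be exact. We know of no result which optimises over hierarchies, or which bounds the error of D&C-Fusion from below for all choices of its tuning parameters.

This paper makes two contributions. First, we bound the error on a given hierarchy from both sides. The upper bound needs neither log-concavity nor mixing, and the lower bound holds for all time horizons, meshes and preconditioners. Second, we use these bounds to solve the design problem. Without tempering, the results are as follows.

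| Hierarchy | Modes of $f$ | Error constant $V$ |
|---|---|---|
| Random split | two about which the data disagree | $\exp\{\Theta(\sqrt m)\}$ |
| Algorithm 2 | finitely many, non-degenerate | $O(C)$, and this is sharp |
| Algorithm 2, $d\le2s$ | arbitrary | $m^{O(1)}$ |
| Best possible, $d>2s$ | arbitrary | $\exp\{\Theta(m^{1/2-s/d})\}$ in the worst case |

Fusion itself uses two derivatives of each factor. If only these are controlled, the critical dimension is four.

Several ingredients are borrowed. Berk [1] showed that a posterior can swing between parameter values which fit the data equally well. The need for a mode to keep its mass along a sequence of targets is known from tempering and SMC [16, 23]. Variance bounds which are linear in the number of steps are known for SMC on chains [3]. Partial colouring, its combination with chaining, and Hadamard lower bounds are standard in discrepancy theory [14, 17, 19, 22]. Discrepancy has also been used to compress data [8, 11] and to order data for stochastic optimisation [15].

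Section 2 describes the setting and Section 3 gives the two error bounds. Section 4 turns them into guidance for choosing the hierarchy and the temperature, and Section 5 treats an example. The proofs are in the appendices.

## 2 Fusion along a hierarchy

### 2.1 Factors and hierarchies

Let $m$, $C$ and $1/\beta$ be powers of two, with $2\le C\le m$ and $1\le 1/\beta\le m$. Here $\beta$ is an inverse temperature, and $\beta=1$ means no tempering.

Take $1/\beta$ copies of each tempered factor $\beta\ell_i$. A *hierarchy* is a binary tree whose vertices are non-empty sets of copies. The root contains every copy, each internal vertex is the disjoint union of its children, and each leaf contains at most $m/2$ copies. For a vertex $v$, let $\ell_v$ be the sum of its copies, and put
$$m_v=\beta|v|,\qquad\gamma_v=e^{\ell_v},\qquad Z_v=\int\gamma_v,\qquad f_v=\gamma_v/Z_v.$$
We identify densities with measures, and write $\gamma$, $Z$ and $f$ at the root.

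An ordering of the factors determines $C$ shards of $m/C$ consecutive factors. The *balanced hierarchy* joins neighbouring shards in a complete binary tree, and then joins $1/\beta$ copies of that tree in the same way. The *progressive hierarchy*, for $\beta=1$, adds one shard at a time. These are the trees proposed in [4].

Write $\mathcal K=[-1,1]^d$. Let $\|F\|_{\mathcal K}$ be the supremum of $|F|$ on $\mathcal K$, and let $\|F\|_s$ be the largest such supremum among the partial derivatives of $F$ of order at most $s$. The following condition is assumed throughout.

**Condition 2.1** (Regularity). For an integer $s\ge2$ and a constant $L\ge3$, each $\ell_i$ is $C^s$, has $\ell_i(0)=0$, and satisfies:

1. $\|\nabla^2\ell_i\|\le L$ on $\mathbb R^d$, and $\|\ell_i\|_s\le L$;
2. $\psi\le-\ell_i\le L\psi$ outside $\mathcal K$, for a common function $\psi\ge0$ such that $t^{d/2}\int_{\mathcal K^c}e^{-t\psi}\le L$ for all $t\ge\beta$.

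The second part says that the factors have comparable tails; $\psi(x)=|x|^2$ is one admissible choice. No shape is imposed inside $\mathcal K$.

Put $\bar\ell=m^{-1}\sum_i\ell_i$ and $\bar U=\max\bar\ell-\bar\ell$. The next two conditions are used only where stated.

**Condition 2.2** (At least two modes). There are disjoint balls $S_1,S_2\subset\mathcal K$, of radius $r$ and with centres $z_1,z_2$, such that $f(S_j)\ge\eta$ and $\bar\ell(x)\le\bar\ell(z_j)-\eta|x-z_j|^2$ on $S_j$.

**Condition 2.3** (Finitely many non-degenerate modes). There is a set $\mathcal Z\subset\mathcal K$ of at most $1/\eta$ points such that $\bar U(x)\ge\eta\operatorname{dist}(x,\mathcal Z)^2$ on $\mathcal K$.

The letters $K$ and $c$ denote positive constants which depend only on $d,s,L,r,\eta$ and may change from line to line. We assume that $m$ exceeds such a constant. Integrating a second-order Taylor lower bound for $\ell_v$ gives
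$$Z_v\ge\Big(\frac{2\pi}{Lm_v}\Big)^{d/2}\sup\gamma_v.\tag{2}$$

### 2.2 Methodology

Let $v$ have children $u,u'$. A *tuning* specifies, at each such vertex, a time horizon $T$, positive definite preconditioners $\Lambda_u,\Lambda_{u'}$, a finite mesh of $[0,T]$, and the mesh points in $[0,T)$ at which to resample. It may depend on the factors in any way, but not on the particles.

The Fusion proposal consists of two Brownian motions $X,X'$ with covariances $\Lambda_u,\Lambda_{u'}$, conditioned to meet at time $T$. The initial weight is the Gaussian density
$$\rho_0(x,x')=\mathcal N\big(x-x';0,T(\Lambda_u+\Lambda_{u'})\big).$$
Each mesh interval $I$ contributes a random weight whose conditional mean, given the paths, is
$$\exp\Big\{-\int_I\big(\phi_u(X_t)+\phi_{u'}(X'_t)\big)dt\Big\},\qquad\phi_u=\tfrac12\big(\nabla\ell_u^\top\Lambda_u\nabla\ell_u+\operatorname{Tr}(\Lambda_u\nabla^2\ell_u)\big).\tag{3}$$
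These weights are generated independently from the paths on their own intervals. We require them to be positive and bounded. Since $\phi_u$ is bounded below, the GPE-1 estimator of [4] can be chosen to have these properties.

The resampling times divide the work at $v$ into *stages*. The first stage has length zero if we resample at time $0$.

**Algorithm 1** (D&C-Fusion at vertex $v$).

1. If $v$ is a leaf, draw $x_1,\dots,x_N$ independently from $f_v$ and return $\hat\gamma_v=Z_vN^{-1}\sum_i\delta_{x_i}$.
2. Otherwise, run the algorithm independently at $u$ and $u'$, and set $\mu=\hat\gamma_u\otimes\hat\gamma_{u'}$.
3. For each stage in turn:
   - Draw $N$ pairs independently from $\mu/\mu(1)$, and propagate them to the end of the stage.
   - Let $W_i$ be the product of the weights of pair $i$ in this stage, including $\rho_0$ in the first stage.
   - Replace $\mu$ by $\mu(1)N^{-1}\sum_iW_i\delta_{(X_i,X_i')}$, where $(X_i,X_i')$ is the new position of pair $i$.
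4. The coordinates of each pair now coincide. Return $\mu$ as a measure $\hat\gamma_v$ on $\mathbb R^d$.

Put $\hat Z_v=\hat\gamma_v(1)$ and $\hat f_v=\hat\gamma_v/\hat Z_v$. The unknown constants in Step 1 cancel from $\hat f_v$. The *error constant* of a hierarchy and tuning is
$$V=\sup_{N\ge1}\ \sup_{0\le\varphi\le1}N\,\mathbb E\big[(\hat f(\varphi)-f(\varphi))^2\big].$$

### 2.3 Reversing the fusion measure

We use a path version of the identity on which Fusion rests [4, 5].

**Proposition 2.1.** Start the proposal from $\gamma_u\otimes\gamma_{u'}$, and weight it by $\rho_0$ and by (3) with $I=[0,T]$. Under the resulting measure, the common endpoint $y$ has marginal $\gamma_v$. Given $y$, the two time-reversed paths are independent, and the path belonging to $u$ solves
$$dY_t=\Lambda_u\nabla\ell_u(Y_t)\,dt+\Lambda_u^{1/2}dB_t,\qquad Y_0=y.\tag{4}$$
This diffusion leaves $\gamma_u^2$ invariant. Moreover, $\mathbb E\hat\gamma_v=\gamma_v$ at every vertex.

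*Proof.* See Appendix A. ∎

## 3 Error bounds for a given hierarchy

Both bounds involve the *residual*
$$e_v=\ell_v-m_v\bar\ell,$$
which measures how far $f_v$ is from the tempered posterior $f^{m_v/m}$.

### 3.1 An upper bound

Define the *discrepancy* $D$ of the hierarchy, and a constant $\Gamma$ depending only on $f$, by
$$D=\max_v\sup_{x\in\mathcal K}\big\{|e_v(x)|-\tfrac12m_v\bar U(x)\big\},\qquad\Gamma=1+\sup_{0<t\le m}t^{d/2}\int_{\mathcal K}e^{-t\bar U}.$$
Thus $D\ge0$, and residuals are discounted where the posterior is small. We always have $\Gamma\le Km^{d/2}$, and Condition 2.3 gives $\Gamma\le K$.

The *default tuning* takes $T=1$, $\Lambda_u=(Lm_u)^{-1}I_d$, the mesh $\{0,1\}$ and a single stage.

**Theorem 3.1.** Suppose the hierarchy has $n$ leaves and that siblings have equal size. With the default tuning,
$$V\le Kn\,\Gamma^Ke^{KD}.$$

*Proof.* See Appendix B. ∎

The cost of conflict is therefore paid once. It does not compound over the levels of the tree.

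### 3.2 A lower bound for every tuning

Fix a non-root vertex $w$, and let $v_0,\dots,v_p=w$ be the path to it from the root. Draw $Y_0\sim f$ and run (4) for $u=v_1,\dots,v_p$ in turn, each for the time horizon of its parent. By Proposition 2.1, this traces a fused sample back to $w$.

We index $Y$ by a *clock* which advances at rate $\operatorname{Tr}\Lambda_u$, and let $\theta_w$ be its final reading. Put
$$\Omega_w=\sum_{l=1}^p\max_{j=1,2}\operatorname*{osc}_{S_j}(e_{v_l}-e_{v_{l-1}}),\qquad\tau_w=m^{-d-2}\exp\big\{\tfrac12\eta r^2m_w-4\Omega_w\big\},$$
where osc is the supremum minus the infimum. Neither quantity depends on the tuning. Let $S_j^0$ be the ball of radius $m^{-1/2}$ about $z_j$.

**Theorem 3.2.** Assume Condition 2.2. For every hierarchy, every tuning and $j\in\{1,2\}$:

(a) Every non-root vertex $w$ satisfies $V\ge c\min\{1/f_w(S_j),\sqrt{\tau_w}\}$.

(b) If there are $n$ leaves and each leaf $w$ has $\tau_w\ge n^2$, then $V\ge cn$.

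(c) If $\theta_w\le\tau_w$, then for every $N$,
$$\mathbb P\big(\hat Z_w\ge\tfrac12Z_w\text{ and }\hat\gamma(S_j^0)\ge\tfrac12\gamma(S_j^0)\big)\le2Nf_w(S_j)+K/m.$$

*Proof.* See Appendix C. ∎

**Remark 3.1.** Part (a) comes from a dichotomy. If the diffusions are short, a fused sample in $S_j$ must descend from a particle which was in $S_j$ at $w$, and such particles may be rare. If they are long enough to cross between modes, their length alone makes the variance large.

**Remark 3.2.** Parts (a) and (b) are proved by letting $N\to\infty$. Part (c) is a finite-sample statement: when $N\ll1/f_w(S_j)$, at least one of two unbiased estimates is, with high probability, less than half its mean.

## 4 Guidance for choosing the hierarchy

### 4.1 Splitting at random

Under Condition 2.2, let $\kappa_i=\ell_i(z_1)-\ell_i(z_2)$, with mean $\bar\kappa$, and put $\sigma^2=m^{-1}\sum_i(\kappa_i-\bar\kappa)^2$. This measures how much the observations disagree about the two modes. It is zero for modes related by a symmetry of every factor, as in label switching.

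**Theorem 4.1.** Order the factors uniformly at random.

(a) For the balanced hierarchy with the default tuning, $\mathbb E\log V\le K(\beta\sqrt m+\log m)$.

(b) Assume Condition 2.2 and $\sigma\ge\eta$. Take the balanced hierarchy, or the progressive hierarchy with $C\le m/\log m$. With probability tending to one as $m\to\infty$, every tuning satisfies
$$\log V\ge\tfrac12\sigma\beta\sqrt m\,|\zeta_m|-K\log m,$$
where $\zeta_m$ converges in distribution to a standard normal variable.

*Proof.* See Appendix E. ∎

The exponent grows with the number of observations, so the failure already occurs with $C=2$.

### 4.2 A construction by vector balancing

We now choose each split so that its two halves have nearly the same log-density. Define
$$\delta_m=\begin{cases}1,&d<2s,\\ \log m,&d=2s,\\ m^{1/2-s/d},&d>2s.\end{cases}$$
The next proposition is an application of standard partial colouring arguments.

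**Proposition 4.1.** Let $n\le m$, let $\|F_k\|_s\le2L$ for $k=1,\dots,n$, and let $\mathcal Z\subset\mathcal K$ have at most $1/\eta$ points. There are signs $\varepsilon_k$ such that $F=\sum_k\varepsilon_kF_k$ satisfies
$$\|F\|_{\mathcal K}\le K\delta_m,\qquad\|\nabla F\|_{\mathcal K}\le K\sqrt n,\qquad|F(z)|\le K\quad(z\in\mathcal Z).$$
For fixed $d$ and $s$, they can be found in expected time polynomial in $m$, given pointwise evaluations of the $F_k$ and their derivatives.

*Proof.* See Appendix D. ∎

**Algorithm 2** (Ordering a set of factors).

1. If the set has one member, return it.
2. Pair the factors arbitrarily, and let $F_k$ be the first member of pair $k$ minus the second.
3. Find signs by Proposition 4.1, taking $\mathcal Z$ from Condition 2.3 if it holds and $\mathcal Z=\emptyset$ otherwise.
4. If $\varepsilon_k=1$, send the first member of pair $k$ left and the second right. Otherwise do the opposite.
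5. Order each half recursively, and return the left half followed by the right.

**Theorem 4.2.** Use the balanced hierarchy in the order given by Algorithm 2, with the default tuning.

(a) For all $C$ and $\beta$, $\log V\le K(\beta\delta_m+\log m)$.

(b) Under Condition 2.3 and with $\beta=1$, $V\le KC$ in every dimension.

(c) If also Condition 2.2 holds and $C\le c\sqrt m$, then $V\ge cC$, for this or any other tuning.

*Proof.* See Appendix E. ∎

### 4.3 The limits of any hierarchy

Theorem 4.2(a) is not polynomial when $d>2s$ and $\beta=1$. Unequal shards, unbalanced trees and careful tuning cannot repair this.

**Theorem 4.3.** Let $d>2s$, and let $L$ exceed a constant depending on $d$ and $s$. For every large $m$ there are factors, satisfying Condition 2.1 for all $\beta$, such that every $\beta$, hierarchy and tuning give
$$\log V\ge c\beta m^{1/2-s/d}-K\log m.$$

*Proof.* See Appendix F. ∎

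In this construction $f$ is close to an even mixture of two Gaussians. Replacing every factor by $\bar\ell$ leaves $f$ unchanged and makes $V$ polynomial, by Theorem 3.1. The difficulty thus lies in the factorisation.

Let $V^*(m,\beta)$ be the supremum, over factors satisfying Condition 2.1, of the infimum of $V$ over hierarchies and tunings. Theorems 4.2(a) and 4.3 give the threshold.

**Corollary 4.1.** For sufficiently large $L$, $V^*(m,1)$ is polynomially bounded in $m$ if and only if $d\le2s$. If $d>2s$, then $\log V^*(m,1)\asymp m^{1/2-s/d}$.

The same is true if the leaves must be single factors, since Theorem 4.2(a) allows $C=m$.

### 4.4 Guidance for choosing $\beta$

Tempering multiplies the number of leaves by $1/\beta$, so $\beta$ should be as large as possible. Theorems 4.1–4.3 identify the right order.

**Corollary 4.2.**

(a) For the random balanced hierarchy, under the assumptions of Theorem 4.1(b), $\log V=O_{\mathbb P}(\log m)$ if and only if $\beta=O(m^{-1/2}\log m)$.

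(b) For $d>2s$ and sufficiently large $L$, $V^*(m,\beta)$ is polynomially bounded if and only if $\beta=O(m^{s/d-1/2}\log m)$.

## 5 Example: robust regression

Take the Student-$t$ regression model of [4] with an intercept only, one degree of freedom, scale $1/8$ and a flat prior. Suppose half the observations $y_i$ equal $1/4$ and half equal $-1/4$. Then
$$\ell_i(x)=\log5-\log\{1+64(x-y_i)^2\},\qquad\bar\ell(x)=\log5-\tfrac12\log\{(64x^2-3)^2+16\}.$$

Condition 2.1 holds for $\beta=1$ with $\psi=\min_i(-\ell_i)$. Indeed, outside $\mathcal K$ we have $\psi\ge\log(37/5)$, the differences $\ell_i-\ell_j$ are bounded, and $e^{-\psi}$ is integrable. Conditions 2.2 and 2.3 hold with modes $\pm\sqrt3/8$, and $\sigma=2\log(2+\sqrt3)$.

By Theorem 4.1, with probability tending to one, a random split gives
$$V\ge m^{-K}(2+\sqrt3)^{\sqrt m\,|\zeta_m|}$$
for every tuning. One half of the data has a surplus of about $\sqrt m$ positive observations, and its sub-posterior almost ignores the negative mode.

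If the observations are instead ordered with alternating signs and $C\le m/2$, then $D=0$ and $V\le KC$. Here a good hierarchy is simply a stratified one. Algorithm 2 plays the same role when there are no evident strata.

## 6 Conclusion

For multimodal posteriors, the hierarchy can decide whether the error constant of D&C-Fusion is linear in the number of sub-posteriors or exponential in the square root of the data size. Time horizons, meshes and preconditioners cannot compensate for a poor choice. Vector balancing attains the best worst-case order of $\log V$, up to terms of order $\log m$.

The results have limits. The dimension is fixed, the constants depend on it, and Algorithm 2 is not intended as a practical procedure in high dimension. We treat binary trees, bounded weights and multinomial resampling at prescribed times. The implementation in [4] uses GPE-2 weights, index-wise pairing, adaptive residual resampling and tunings estimated from the particles, which we do not cover. Finally, the lower bounds concern $V$ and, at finite $N$, unnormalised estimates. They do not determine the least $N$ at which $\hat f$ alone first reaches a given accuracy.

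## Appendix A: Proof of Proposition 2.1

Multiplied by $\rho_0(x,x')$, the proposal gives the meeting point $y$ the density $\mathcal N(y;x,T\Lambda_u)\mathcal N(y;x',T\Lambda_{u'})$. Given $y$, the paths are independent Brownian bridges.

Fix $y$. Integrating the first bridge against $\mathcal N(y;x,T\Lambda_u)\,dx$ and reversing time gives a Brownian motion $Y$ started at $y$. Its remaining weight is $\gamma_u(Y_T)\exp\{-\int_0^T\phi_u(Y_t)dt\}$. By Itô's formula this equals
$$\gamma_u(y)\exp\Big\{\int_0^T\nabla\ell_u(Y_t)^\top dY_t-\frac12\int_0^T\nabla\ell_u(Y_t)^\top\Lambda_u\nabla\ell_u(Y_t)\,dt\Big\}.$$
Since $\nabla\ell_u$ is Lipschitz, the exponential is the Girsanov density of (4) [20]. The same argument applies to $u'$, and $\gamma_u\gamma_{u'}=\gamma_v$. This proves the first two claims.

Let $q_u(x,y)$ be $\mathcal N(y;x,T\Lambda_u)$ times the bridge expectation of $e^{-\int\phi_u}$. This kernel is symmetric, and (4) has transition density $q_u(y,x)\gamma_u(x)/\gamma_u(y)$. Hence (4) is reversible for $\gamma_u^2$, and
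$$\int\gamma_u(x)q_u(x,y)\,dx=\gamma_u(y).\tag{5}$$
The conditional mean of each stage's output is linear in its input, and sibling subtrees are independent. So $\mathbb E\hat\gamma_v=\gamma_v$ by induction. ∎

## Appendix B: Proof of Theorem 3.1

**Comparing siblings.** Put $M_v=\max\ell_v$ and $U_v=M_v-\ell_v$. The maximum is non-negative and is attained in $\mathcal K$. The definition of $D$ gives
$$|M_v-m_v\max\bar\ell|\le D,\qquad\tfrac12m_v\bar U-2D\le U_v\le\tfrac32m_v\bar U+2D\quad\text{on }\mathcal K.$$

Let $v$ have children $u,u'$, so that $m_u=m_{u'}=m_v/2$. On $\mathcal K$ we obtain $U_u\le3U_{u'}+8D$. Outside $\mathcal K$ we have $U_u\le M_{u'}+2D-L\ell_{u'}\le LU_{u'}+2D$. Therefore
$$U_u\le LU_{u'}+8D\quad\text{on }\mathbb R^d.\tag{6}$$
We also have $M_v\ge M_u+M_{u'}-3D$. Integrating separately over $\mathcal K$ and its complement gives $Z_u\le K\Gamma e^{2D}m_u^{-d/2}e^{M_u}$.

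With the default tuning $\phi_u\ge-d/2$, so $q_u(x,y)\le e^{d/2}\mathcal N(y;x,\Lambda_u)$. We use GPE-1 with local lower bounds of at least $-d/2$. Then
$$q_u\le\bar q_u:=e^{d/2}\Big(\frac{Lm_u}{2\pi}\Big)^{d/2},\qquad W\le\bar W_v:=e^d\Big(\frac{Lm_u}{4\pi}\Big)^{d/2},$$
and $\int q_u(x,y)q_{u'}(x',y)\,dy\le\bar W_v$. Combining these estimates with (2), there is a number $A=K\Gamma^2e^{8D}\ge e^{8D}$ such that, for all siblings,
$$\bar q_uZ_u\le Ae^{M_u},\qquad e^{d/2}Z_ue^{M_{u'}}\le AZ_v,\qquad\bar W_vZ_uZ_{u'}\le AZ_v.\tag{7}$$

**A second-moment induction.** Let $N_0=8nA^3(8A)^L$, suppose $N\ge N_0$, and put
$$b=4A/N,\qquad\epsilon=2bA^2(8A)^L=N_0/(nN).$$
Then $Ab\le1/4$. Let $a_v=(1+\epsilon)^{k_v}$, where $k_v$ counts the internal vertices of the subtree rooted at $v$. We claim that, for bounded $F,G\ge0$,
$$\mathbb E[\hat\gamma_v(F)\hat\gamma_v(G)]\le a_v\gamma_v(F)\big\{\gamma_v(G)+bZ_v\|G\|_\infty\big\}.\tag{8}$$
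At a leaf the left side is at most $\gamma_v(F)\gamma_v(G)+Z_v\gamma_v(FG)/N$, so (8) holds.

Assume (8) at $u$ and $u'$, and put $p_u(y)=\hat\gamma_u(q_u(\cdot,y))$. Given the children, the particles at $v$ are independent. The conditional mean of $\hat\gamma_v(F)\hat\gamma_v(G)$ is therefore at most
$$\Big(\int p_up_{u'}F\Big)\Big(\int p_up_{u'}G\Big)+\frac{\bar W_v\|G\|_\infty}{N}\hat Z_u\hat Z_{u'}\int p_up_{u'}F.\tag{9}$$

By (5) and (8), $\mathbb E[p_u(y)\hat Z_u]\le a_u(1+b)\gamma_u(y)Z_u$. Using independence, (7) and $(1+b)^2\le2$, the second term of (9) has mean at most
$$a_ua_{u'}\gamma_v(F)\cdot\tfrac12bZ_v\|G\|_\infty.\tag{10}$$

For the first term, fix $y$ and define the measure $\mu_u=\mathbb E[p_u(y)\hat\gamma_u]/(a_u\gamma_u(y))$. Applying (8) to indicators $G$ shows that the positive part $\nu_u=(\mu_u-\gamma_u)^+$ has mass at most $bZ_u$. With $R_u(y')=\int\nu_u(dx)q_u(x,y')$, equation (5) gives
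$$\mathbb E[p_u(y)p_u(y')]\le a_u\gamma_u(y)\{\gamma_u(y')+R_u(y')\}.$$
The bounds on $q_u$ and (7) give
$$R_u\le bAe^{M_u},\qquad\int R_u\le e^{d/2}bZ_u,\qquad\int R_uR_{u'}\le b^2AZ_v\le\tfrac14bZ_v.$$

Split the cross term $R_u\gamma_{u'}$ into two parts. Its integral over $\{U_{u'}>\log8A\}$ is at most $e^{d/2}bZ_ue^{M_{u'}}/(8A)\le bZ_v/8$. On the complement, (6) gives
$$R_u\le bAe^{U_u}\gamma_u\le bA^2(8A)^L\gamma_u=\tfrac12\epsilon\gamma_u.$$
The other cross term is symmetric. Hence, for every $y$,
$$\int(\gamma_u+R_u)(\gamma_{u'}+R_{u'})G\le(1+\epsilon)\gamma_v(G)+\tfrac12bZ_v\|G\|_\infty.$$
The mean of the first term of (9) is at most $a_ua_{u'}\gamma_v(F)$ times this bound. Adding (10) proves (8).

**The root.** There are $n-1$ internal vertices and $b\le\epsilon$. For $0\le F\le1$, (8) and unbiasedness give
$$\operatorname{Var}(\hat\gamma(F)/Z)\le(1+\epsilon)^n-1\le2N_0/N.$$
For $0\le\varphi\le1$,
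$$|\hat f(\varphi)-f(\varphi)|\le|\hat\gamma(\varphi)/Z-f(\varphi)|+|\hat Z/Z-1|,$$
so the mean squared error is at most $8N_0/N$. The same bound is trivial when $N<N_0$. Thus $V\le8N_0\le Kn\Gamma^Ke^{KD}$. ∎

## Appendix C: Proof of Theorem 3.2

**A variance inequality.** Fix $\varphi$ with $|\varphi|\le1/2$ and $f(\varphi)=0$. For a stage $k$, let $\hat\gamma_{k-}$ and $\hat\gamma_k$ be its input and output. Let $\gamma_{k-}$ and $\gamma_k$ be their means, and put $Z_{k-}=\gamma_{k-}(1)$. Let $Q_k$ be the law of one particle's path and weight $W$ in this stage when the input is $\gamma_{k-}$.

By linearity and the independence of disjoint subtrees, there is a bounded deterministic function $h_k$ with the following property. Given stage $k$ and everything feeding into it, the conditional mean of $\hat\gamma(\varphi)$ is $\hat\gamma_k(h_k)$.

Let $E$ be an event concerning one coordinate of the path during stage $k$. Apply Proposition 2.1 at the vertex containing this stage, and then at each of its ancestors. This gives
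$$Z_{k-}Q_k[Wh_k\mathbf 1_E]=Z\,\mathbb E[\varphi(Y_0)\mathbf 1_E].\tag{11}$$
On the left, $h_k$ is evaluated at the end of the stage. On the right, $E$ is read as an event for the reversed process $Y$ which descends through that coordinate.

Let $\xi_k$ be $\hat\gamma_k(h_k)$ minus its conditional mean given the input. In any order of execution the $\xi_k$ are martingale differences, so they are orthogonal. The definition of $h_k$ gives $\mathbb E[\hat\gamma(\varphi)\xi_k]=\mathbb E\xi_k^2$. By Bessel's inequality,
$$\mathbb E\hat\gamma(\varphi)^2\ge\sum_k\mathbb E\xi_k^2.\tag{12}$$

Now let $N\to\infty$ with everything else fixed. All the random measures have masses bounded independently of $N$. Their integrals differ from their means by $O(N^{-1/2})$ in $L^4$, uniformly over functions bounded by one. This follows by induction. A stage adds an average of bounded, centred, conditionally independent variables. At a merge, we write
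$$\hat\gamma_u\otimes\hat\gamma_{u'}-\gamma_u\otimes\gamma_{u'}=(\hat\gamma_u-\gamma_u)\otimes\hat\gamma_{u'}+\gamma_u\otimes(\hat\gamma_{u'}-\gamma_{u'})$$
and condition on $\hat\gamma_{u'}$ in the first term.

In particular $\mathbb P(\hat Z>2Z)=O(N^{-2})$. Since $\hat\gamma(\varphi)=\hat Z\hat f(\varphi)$,
$$\mathbb E\hat\gamma(\varphi)^2\le4Z^2V/N+O(N^{-2}).$$
For $a=1,2$, let $F_a$ be the mean of $(Wh_k)^a$ given the particle's starting state. Since $\gamma_{k-}(F_1)=\gamma(\varphi)=0$,
$$N\mathbb E\xi_k^2=\mathbb E\big[\hat\gamma_{k-}(1)\hat\gamma_{k-}(F_2)-\hat\gamma_{k-}(F_1)^2\big]\longrightarrow Z_{k-}^2Q_k[(Wh_k)^2].$$
Combine this with (11), (12) and the Cauchy–Schwarz inequality. For any set of stages, with an event $E_k$ chosen for each,
$$V\ge\frac14\sum_k\frac{\big(\mathbb E[\varphi(Y_0)\mathbf 1_{E_k}]\big)^2}{Q_k(E_k)}.\tag{13}$$

**The reversed process stays in its mode.** By (2), $f\le Km^{d/2}$. Condition 2.2 gives $\eta\le f(S_j)\le Km^{-d/2}f(z_j)$. Since $\nabla\bar\ell(z_j)=0$, we also have $f\ge e^{-L/2}f(z_j)$ on $S_j^0$. Thus
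$$cm^{d/2}\le f(z_j)\le Km^{d/2},\qquad f(S_j^0)\ge c.\tag{14}$$

Fix $j$, put $g_l(x)=\exp\{2\ell_{v_l}(x)-2\ell_{v_l}(z_j)\}$, and let $\omega_l$ be the $l$th summand of $\Omega_w$. The numbers $m_{v_l}$ decrease with $l$, and $\bar\ell\le\bar\ell(z_j)$ on $S_j$. Hence $g_{l-1}\le e^{2\omega_l}g_l$ on $S_j$.

Consider $Y$ on the event $\{Y_0\in S_j^0\}$, killed when it reaches $\partial S_j$. Its initial density is at most $Km^{d/2}g_0$. The $l$th diffusion leaves $g_l$ invariant, and killing only removes mass. So at all times its density is at most $Km^{d/2}e^{2\Omega_w}g_p$. On the shell $r/2\le|x-z_j|\le r$, this is at most
$$Km^{d/2}\exp\{4\Omega_w-\tfrac12\eta r^2m_w\}\le Km^{-2}/\tau_w.$$

Take a smooth function $\chi\ge0$ which vanishes for $|x-z_j|\le r/2$ and equals one on $\partial S_j$. In clock time, the generator of $Y$ applied to $\chi$ is bounded by $Km$ on the shell, because $|\nabla\ell_u|\le Km$ there and $\|\Lambda_u\|\le\operatorname{Tr}\Lambda_u$. Dynkin's formula gives
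$$\mathbb P\big(Y_0\in S_j^0,\ Y\text{ reaches }\partial S_j\text{ by clock time }\theta_w\wedge\tau_w\big)\le K/m.\tag{15}$$

Now choose
$$\varphi=\tfrac12\big\{f(S_2^0)\mathbf 1_{S_1^0}-f(S_1^0)\mathbf 1_{S_2^0}\big\}.$$
Apply (15) to both modes and use (14). For every clock time $\tau\le\theta_w\wedge\tau_w$,
$$\big|\mathbb E[\varphi(Y_0)\mathbf 1\{Y_\tau\in S_j\}]\big|\ge\tfrac12f(S_1^0)f(S_2^0)-K/m\ge c.\tag{16}$$

**Part (a).** Suppose first that $\theta_w\le\tau_w$. Take the first stage at the parent of $w$, and let $E$ be the event that the coordinate belonging to $w$ starts in $S_j$. Its $Q_k$-probability is $f_w(S_j)$. Then (13) and (16) give $V\ge c/f_w(S_j)$.

Suppose instead that $\theta_w>\tau_w$. The stages on the path to $w$ divide the clock interval $[0,\tau_w]$ into pieces of positive lengths $\lambda_k$, with $\sum_k\lambda_k=\tau_w$. Let $E_k$ be the event that the relevant coordinate $u$ lies in $S_j$ at the midpoint of piece $k$.

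In the forward time of that vertex, let $t$ be this midpoint and $t_0$ the start of the stage. Both $t-t_0$ and $T-t$ are at least $\lambda_k/(2\operatorname{Tr}\Lambda_u)$. Under the proposal, given the state at $t_0$ and the meeting point, the coordinate at time $t$ is Gaussian with covariance
$$\frac{(t-t_0)(T-t)}{T-t_0}\Lambda_u\succeq\frac{\lambda_k\Lambda_u}{4\operatorname{Tr}\Lambda_u}.$$
Its variance in some direction is therefore at least $\lambda_k/(4d)$, so $Q_k(E_k)\le K\lambda_k^{-1/2}$. Now (13) and (16) give
$$V\ge c\sum_k\sqrt{\lambda_k}\ge c\sqrt{\tau_w}.$$

**Part (b).** If some leaf has $\theta_w>\tau_w$, the last argument gives $V\ge cn$. Otherwise (16) holds along every path from the root to a leaf. The first stage of each of the $n-1$ internal vertices then contributes at least $c$ to (13).

**Part (c).** Let $\mathcal A$ be the event that at least one of the $N$ draws from $\hat f_w$ made at the parent of $w$ lies in $S_j$. By a union bound and unbiasedness,
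$$\mathbb P(\mathcal A,\ \hat Z_w\ge Z_w/2)\le2N\,\mathbb E\hat\gamma_w(S_j)/Z_w=2Nf_w(S_j).$$

Given the subtree at $w$ and these draws $x_1,\dots,x_N$, the conditional mean of $\hat\gamma(S_j^0)$ has the form $\hat Z_wN^{-1}\sum_ih(x_i)$ with $h\ge0$. By Proposition 2.1 and (15),
$$\mathbb E[\hat\gamma(S_j^0);\mathcal A^c]\le\gamma_w(h\mathbf 1_{S_j^c})=Z\,\mathbb P(Y_0\in S_j^0,\ Y_{\theta_w}\notin S_j)\le KZ/m.$$
Markov's inequality and (14) complete the proof. ∎

## Appendix D: Proof of Proposition 4.1

**A multiscale bound.** Fix an integer $a\ge1$. For $j\ge0$, divide $\mathcal K$ into $2^{jd}$ dyadic cubes. For such a cube $Q$, let $P_Q$ be the Taylor polynomial of $F$ of degree $a-1$ at its centre $x_Q$. On $Q$ we have $|F-P_Q|\le K2^{-ja}\|F\|_a$.

Subtract from $P_Q$ the polynomial of the parent cube, or zero if $j=0$. Expand the difference in the variable $2^j(x-x_Q)$. Its coefficients are linear functionals of $F$; let $\mathcal L_j^a$ be the collection of all those at level $j$. Its size is a constant times $2^{jd}$. Equivalence of norms on polynomials of bounded degree, followed by telescoping, gives
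$$|\lambda(F)|\le K2^{-ja}\|F\|_a\quad(\lambda\in\mathcal L_j^a),\qquad\|F\|_{\mathcal K}\le K\sum_{j\le J}\max_{\lambda\in\mathcal L_j^a}|\lambda(F)|+K2^{-Ja}\|F\|_a.\tag{17}$$

**Partial colouring.** We use Theorem 4 of Lovett and Meka [14]:

> Let $b_1,\dots,b_p\in\mathbb R^n$, $x_0\in[-1,1]^n$ and $0<\epsilon<0.1$. Let $\alpha_1,\dots,\alpha_p\ge0$ satisfy $\sum_le^{-\alpha_l^2/16}\le n/16$. A randomised algorithm, polynomial in $n$, $p$ and $1/\epsilon$, finds with probability at least $0.1$ a point $x\in[-1,1]^n$ such that $|\langle x-x_0,b_l\rangle|\le\alpha_l|b_l|$ for all $l$, and $|x_k|\ge1-\epsilon$ for at least $n/2$ indices.

The conclusion can be checked, so we repeat each call until it succeeds.

Take $2^J=m$ and $\epsilon=1/(20m)$. Let $\mathcal L_j$ consist of the functionals in $\mathcal L_j^s$, together with those in $\mathcal L_j^1$ applied to each first partial derivative. Start from $x=0$, and call coordinate $k$ *active* while $|x_k|<1-\epsilon$.

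Suppose the number $n'$ of active coordinates exceeds a large constant. Let $j_0$ be the largest integer with
$$|\mathcal Z|+\sum_{j\le j_0}|\mathcal L_j|\le n'/32,$$
so that $2^{j_0d}\ge cn'$. Apply the theorem to the active coordinates, with one vector $(\lambda(F_k))_k$ for each functional $\lambda$. Give threshold zero to evaluation at each point of $\mathcal Z$. Give threshold $4\sqrt{(d+1)(j-j_0)_+}$ to each $\lambda\in\mathcal L_j$ with $j\le J$. The hypothesis holds because
$$\frac{n'}{32}+\frac{n'}{32}\sum_{i\ge1}2^{id}e^{-(d+1)i}\le\frac{n'}{16}.$$

This round does not change $\sum_kx_kF_k$ on $\mathcal Z$. It increases the sum in (17) with $a=s$ by at most
$$K\sqrt{n'}\sum_{j>j_0}2^{-js}\sqrt{j-j_0}\le K(n')^{1/2-s/d}.$$
For each first derivative, it increases the sum with $a=1$ by at most $K\sqrt{n'}$.

The number of active coordinates at least halves in each round. Over all rounds, these increments therefore total at most $K\delta_m$ and $K\sqrt n$ respectively. The remainders in (17) are at most $Kn/m\le K$.

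Stop when only a bounded number of coordinates are active, and round every coordinate to a nearest sign. This adds a function whose $\|\cdot\|_s$ norm is at most $K$, which proves the three bounds. There are $O(\log m)$ rounds and $O(m^d)$ functionals, so the expected time is polynomial. ∎

## Appendix E: Proofs of Theorems 4.1 and 4.2

*Proof of Theorem 4.1.* We use two facts about sampling without replacement from a centred population bounded by $a$. The sum of $n$ draws exceeds $x$ in absolute value with probability at most $2e^{-x^2/(2na^2)}$ [10]. If $a$ stays bounded, the population variance stays bounded away from zero, and half of a growing population is drawn, then the standardised sum is asymptotically normal [9].

(a) Vertices consisting of complete copies of the data have $e_v=0$. For each smaller size $n$ there are, up to copies, $m/n$ vertices, and each is a uniformly random $n$-subset of the factors. The tail bound, a union bound and (17) with $J\to\infty$ give
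$$\mathbb E\max_{|v|=n}\|e_v\|_{\mathcal K}\le K\beta\sqrt n\sum_{j\ge0}2^{-js}\sqrt{1+j+\log(m/n)}.$$
Summing over dyadic $n\le m$ gives $\mathbb ED\le K\beta\sqrt m$. Theorem 3.1 now proves (a), because $C/\beta\le m^2$ and $\Gamma\le Km^{d/2}$.

(b) Apply the same argument to a single random subset $v$, and also to the first derivatives with $a=1$. This gives
$$\mathbb E\|e_v\|_{\mathcal K}+\mathbb E\|\nabla e_v\|_{\mathcal K}\le K\beta\sqrt{|v|}.$$

Let $w$ consist of one copy of each of the first $m/2$ factors. It is a vertex of both hierarchies, and $m_w=\beta m/2$. In the balanced hierarchy, $\Omega_w\le2\|e_w\|_{\mathcal K}$. In the progressive hierarchy, successive residuals on the path differ by the residual of one shard, so $\mathbb E\Omega_w\le K\sqrt{mC}$. In both cases $\mathbb E\Omega_w\le K\beta m/\sqrt{\log m}$. By Markov's inequality, with probability tending to one,
$$\|\nabla e_w\|_{\mathcal K}\le\beta\sqrt{m\log m},\qquad\log\tau_w\ge c\beta m-K\log m.\tag{18}$$

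Put $\zeta_m=2\sum_{i\in w}(\kappa_i-\bar\kappa)/(\sigma\sqrt m)$. It has variance $m/(m-1)$ and is asymptotically standard normal. After relabelling the modes if necessary,
$$e_w(z_2)-e_w(z_1)=\tfrac12\sigma\beta\sqrt m\,|\zeta_m|=:\Xi.$$
By (14), $m|\bar\ell(z_1)-\bar\ell(z_2)|\le K$. Hence $\ell_w(z_2)-\ell_w(z_1)\ge\Xi-K$.

On the event (18), every $x\in S_1$ satisfies
$$\ell_w(x)-\ell_w(z_1)\le\beta\sqrt{m\log m}\,|x-z_1|-\tfrac12\eta\beta m|x-z_1|^2\le K\log m.$$
Together with (2), this gives $\log(1/f_w(S_1))\ge\Xi-K\log m$. On the same event $\Xi\le K\beta\sqrt{m\log m}$, so also $\frac12\log\tau_w\ge\Xi-K\log m$. Theorem 3.2(a) completes the proof. ∎

*Proof of Theorem 4.2.* For siblings of equal size,
$$e_u=\tfrac12e_v+\tfrac12(\ell_u-\ell_{u'}).$$
Within one copy of the data, $\ell_u-\ell_{u'}$ is $\pm\beta$ times a signed sum from Proposition 4.1. Iterate downwards from the top of that copy, where the residual is zero. The geometric sums give
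$$\|e_u\|_{\mathcal K}\le K\beta\delta_m,\qquad\|\nabla e_u\|_{\mathcal K}\le K\beta\sum_{l\ge0}2^{-l}\sqrt{2^l|u|}\le K\beta\sqrt{|u|},$$
and $|e_u|\le K\beta$ on $\mathcal Z$.

The first bound gives $D\le K\beta\delta_m$, so (a) follows from Theorem 3.1.

For (b), let $\rho=\operatorname{dist}(x,\mathcal Z)$. The other two bounds and Condition 2.3 give
$$|e_u(x)|\le K+K\sqrt{m_u}\,\rho\le K+\tfrac12\eta m_u\rho^2\le K+\tfrac12m_u\bar U(x).$$
Thus $D\le K$ and $\Gamma\le K$, and Theorem 3.1 gives $V\le KC$.

For (c), summing the gradient bound along the path to a leaf $w$ gives $\Omega_w\le K\sqrt m$. Also $m_w=m/C$. If $C\le c\sqrt m$ with $c$ small enough, then $\tau_w\ge C^2$, and Theorem 3.2(b) applies. ∎

## Appendix F: Proof of Theorem 4.3

**The posterior.** Let $P=[1/2,3/4]^d$, with centre $z$. Fix a smooth function $0\le b_1\le1$ which equals one on $P$ and is supported in $(1/4,1)^d$. Put $b_2(x)=b_1(-x)$ and $\alpha=d\log m/m$, and define
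$$\bar\ell(x)=-|x|^2\{1-b_1(x)-b_2(x)\}-|x-z|^2b_1(x)-\alpha b_2(x).$$
This function has quadratic modes at $z_1=0$ and $z_2=z$, and a plateau of height $-\alpha$ on $-P$.

Take $r=1/8$. Then $\gamma(S_j)\sim(\pi/m)^{d/2}$. On the rest of $\mathcal K$ we have $\bar\ell\le-\alpha$, which contributes mass at most $2^dm^{-d}$. The mass outside $\mathcal K$ is exponentially small. So $f(S_j)\to1/2$, and Condition 2.2 holds with $\eta=1/3$.

**The factors.** Choose $2(m-1)$ disjoint cubes in $-P$, each of side $h\asymp m^{-1/d}$. On them place smooth bumps $p_k^+$ and $p_k^-$, for $k=2,\dots,m$. Each bump equals $h^s$ on the concentric cube of side $h/2$. Rescaling one fixed bump keeps all derivatives of order at most $s$ bounded by a constant depending on $d$ and $s$.

Let $H$ be the $m\times m$ Sylvester–Hadamard matrix. Its entries are $\pm1$, its first row consists of ones, and $HH^\top=mI_m$. Define
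$$\ell_i=\bar\ell+\sum_{k=2}^mH_{ki}(p_k^+-p_k^-).$$
Every row after the first sums to zero, so these factors have mean $\bar\ell$. They satisfy Condition 2.1 with $\psi(x)=|x|^2$ once $L$ is large enough. Every residual vanishes on $S_1\cup S_2$, so $\Omega_w=0$ at every vertex of every hierarchy.

**A vertex at which the modes are lost.** Take any $\beta$ and any hierarchy. Descend from the root, always moving to a larger child, until the size is at most $m/2$. The vertex $w$ reached has $m/4<|w|\le m/2$.

Let $\nu_i$ be the number of copies of factor $i$ in $w$. These are non-negative integers, so $\sum_i\nu_i^2\ge|w|$. Therefore
$$\sum_{k=2}^m(H\nu)_k^2=m\sum_i\nu_i^2-|w|^2\ge|w|(m-|w|)\ge\frac{3m^2}{16}.$$
Some $k\ge2$ thus has $|(H\nu)_k|\ge\sqrt m/3$. On the inner cube of either $p_k^+$ or $p_k^-$, according to the sign,
$$\ell_w\ge\tfrac13\beta h^s\sqrt m-d\log m.$$
That cube has volume at least $c/m$, while $\gamma_w(S_1)\le1$. Hence
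$$\log\frac1{f_w(S_1)}\ge c\beta m^{1/2-s/d}-K\log m.$$
Finally, $\Omega_w=0$ and $m_w\ge\beta m/4$ give $\log\tau_w\ge c\beta m-K\log m$. The result follows from Theorem 3.2(a). ∎
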